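\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}

\def\R{\mathbb R}
\def\e{\varepsilon}
\def\cA{\mathcal A}
\def\cB{\mathcal B}
\def\cK{\mathcal K}
\def\cL{\mathcal L}
\def\cQ{\mathcal Q}
\def\rs{\rightsquigarrow}
\def\pf{\noindent{\bf Proof. }}
\def\endpf{\hfill$\Box$\medskip}
\def\step#1{\medskip{\bf Step #1. }}

\begin{document}

\title{\bf Small-time Global Controllability for a Class of Quasi-linear Parabolic Equations of $p$-Laplace Type, $p>2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider quasi-linear parabolic equations, in any space dimension, whose elliptic part is strongly monotone up to a zero order term and has $p$-growth with $p>2$. A leader control acts on an arbitrary open subset during an arbitrarily short time, and follower controls range over a bounded set. For the $p$-Laplace equation, and more generally for fluxes that are radial with respect to a smooth uniformly convex norm, we prove approximate controllability to every target in $L^2$. One open-loop leader control serves all initial values and all follower controls. For equations that are only assumed to be odd, the same holds for the target zero, with a control depending on time alone. In both cases, if the equation is non-degenerate and sufficiently regular at zero and there are no followers, every initial value in $L^2$ can be steered exactly to zero, at a cost independent of that initial value.
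\end{abstract}

\noindent{\bf Key Words}. Quasi-linear parabolic equation, $p$-Laplacian, global controllability, Stackelberg-Nash strategy, Borsuk-Ulam theorem

\medskip

\noindent{\bf AMS subject classifications}. 93B05, 93C20, 35K59, 35K92

\section{Introduction and main results}

Fix $T>0$ and a bounded connected open set $\Omega\subset\R^n$ $(n\geq1)$ with smooth boundary, and write $Q=\Omega\times(0,T)$, $\Sigma=\partial\Omega\times(0,T)$. Let $\xi_0,\xi_1,\dots,\xi_m\in C_0^\infty(\Omega)$ take values in $[0,1]$, with $\xi_0=1$ on a nonempty open set $\omega$. We study the system
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
y_t-\nabla\cdot A(y,\nabla y)+f(y,\nabla y)=\xi_0u+\sum\limits_{k=1}^m\xi_kv_k&\mbox{ in }Q,\\
y=0&\mbox{ on }\Sigma,\\[1mm]
y(x,0)=y_0(x)&\mbox{ in }\Omega,
\end{array}\right.
\end{equation}
with leader control $u$ and follower controls $v=(v_1,\dots,v_m)$. Throughout, $A:\R\times\R^n\to\R^n$ and $f:\R\times\R^n\to\R$ are continuous and vanish at the origin. Our standing assumption is the following.

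\medskip

\noindent{\bf (H1)} There are constants $p>2$ and $c_0,C_0>0$ such that, for all $s,s'\in\R$ and $\eta,\eta'\in\R^n$,
$$|A(s,\eta)|+|f(s,\eta)|\leq C_0(1+|s|^{p-1}+|\eta|^{p-1}),$$
\begin{equation}\label{mon}
[A(s,\eta)-A(s',\eta')]\cdot(\eta-\eta')+[f(s,\eta)-f(s',\eta')](s-s')\geq c_0|\eta-\eta'|^p-C_0|s-s'|^2.
\end{equation}

Such equations describe a body whose thermal conductivity grows with the temperature gradient. The basic examples, with $f=0$, are the $p$-Laplacian $A=|\eta|^{p-2}\eta$ and the non-degenerate power law
\begin{equation}\label{power}
A=(a_0+a_1|\eta|^{p-2})\eta,\qquad a_0,a_1>0.
\end{equation}

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, and $p'=p/(p-1)$. The space $V=W_0^{1,p}(\Omega)$ carries the norm $|w|_V=|\nabla w|_{L^p(\Omega)}$. Put $\cA y=-\nabla\cdot A(y,\nabla y)+f(y,\nabla y)$. By the theory of monotone operators (\cite[Chapter 2]{Li}), for $y_0\in L^2(\Omega)$ and $g\in L^{p'}(0,T;V')$ the problem $y_t+\cA y=g$, $y(0)=y_0$, has a unique solution
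$$y\in L^p(0,T;V)\cap C([0,T];L^2(\Omega)),\qquad y_t\in L^{p'}(0,T;V').$$
We denote the solution of (\ref{sys}) by $y(\cdot\,;y_0,u,v)$. The letters $c$ and $C$ stand for positive constants that may change from line to line.

In a Stackelberg-Nash strategy the leader announces $u$. The $k$-th follower then tries to minimize a cost of its own, for instance
$$J_k(v;u)=\frac{\mu_k}2\int_Q|v_k|^2dxdt+\frac{\nu_k}2\int_Q\xi_{*,k}|y-y_{k,d}|^2dxdt,$$
where $\xi_{*,k}$ localizes an observation region. A Nash equilibrium is a choice of $v$ at which no follower gains by deviating alone. The leader wants the resulting state to reach a target at time $T$. As in \cite{DLZ}, the followers have bounded resources. We only require that, for some given $\rho_1>0$,
$$v\in\mathcal V_{\rho_1}=\big\{v\in(L^2(Q))^m\ \big|\ |v_k|_{L^2(Q)}\leq\rho_1\mbox{ for }k=1,\dots,m\big\}.$$

\begin{definition}
A state $y_1\in L^2(\Omega)$ is uniformly approximately reachable at time $T$ if, for all $\e,\rho_1>0$, there is a control $u\in L^\infty(Q)$ such that
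\begin{equation}\label{goal}
\|y(T;y_0,u,v)-y_1\|\leq\e,\qquad\forall\ y_0\in L^2(\Omega),\ \forall\ v\in\mathcal V_{\rho_1}.
\end{equation}
\end{definition}

The control is chosen before $y_0$ and $v$. For the heat equation no state has this property, by linearity.

Exact Stackelberg-Nash controllability of linear and semilinear parabolic equations was established in \cite{AFS}. For quasi-linear equations in a prescribed time, the theory is mostly local, even without followers; see \cite{Be,LZ} for diffusions depending on the state. Fern\'andez-Cara, L\'imaco, Thamsten and Menezes \cite{FLTM} proved local null controllability for diffusions depending on the gradient when $n\leq3$, with (\ref{power}) as their model. They pointed out that a global result seems difficult, since the usual methods need estimates for the linearized systems that are uniform in the trajectory. Dong, Liu and Zhang \cite{DLZ}, whose work is our starting point, treated any dimension and two followers; see also \cite{KLZ}. Their theorems require small smooth data, large $\mu_k$, and an observation region meeting $\omega$. They name the $p$-Laplacian as a motivating example, but their ellipticity condition excludes it.

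Among global results, D\'iaz and Ramos \cite{DR} showed that approximate controllability of $y_t-\Delta\varphi(y)=u\mathbb I_\omega$ fails for sublinear powers $\varphi$, and holds in a negative Sobolev space for a class of essentially linear $\varphi$. The one-dimensional slow diffusion equation was steered to zero in \cite{CDDM}, with the help of an additional control acting on the whole interval. L\"u and Wang \cite{LW} recently obtained small-time global controllability to trajectories for the one-dimensional cubic heat equation. We know of no earlier small-time global result for the $p$-Laplacian or for (\ref{power}) with $n\geq2$ and a localized control.

We shall use the following conditions, in different combinations.

\medskip

\noindent{\bf (H2)} The functions $A(s,\eta)-\phi(H(\eta))\nabla H(\eta)$ and $f$ are bounded. Here $H$ is a norm on $\R^n$ such that $H^2$ is smooth with positive definite Hessian away from $0$, and $\phi\in C^1(\R)$ is odd with $c|s|^{p-2}\leq\phi'(s)\leq C(1+|s|)^{p-2}$.

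\smallskip

\noindent{\bf (H3)} $A(-s,-\eta)=-A(s,\eta)$ and $f(-s,-\eta)=-f(s,\eta)$.

\smallskip

\noindent{\bf (H4)} Near the origin, $A$ and $f$ differ from linear maps by $O((|s|+|\eta|)^q)$ for some $q>2-2/p$, and the symmetric part of $\nabla_\eta A(0,0)$ is positive definite.

\medskip

The first theorem applies to the $p$-Laplace equation, for which $H(\eta)=|\eta|$ and $\phi(s)=|s|^{p-2}s$.

\begin{theorem}\label{th1}
Assume {\rm(H1)} and {\rm(H2)}. Then every $y_1\in L^2(\Omega)$ is uniformly approximately reachable at every time $T>0$.
\end{theorem}

For the target zero, oddness can replace the radial structure, and one scalar input is enough.

\begin{theorem}\label{th2}
Assume {\rm(H1)} and {\rm(H3)}. Then $y_1=0$ is uniformly approximately reachable at every time $T>0$. Moreover, the control in $(\ref{goal})$ can be taken to be a step function of $t$ alone.
\end{theorem}

For non-degenerate equations without followers, zero is reached exactly.

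\begin{theorem}\label{th3}
Assume {\rm(H1)}, {\rm(H4)}, and either {\rm(H2)} or {\rm(H3)}. For every $T>0$ there is a constant $C_T$ such that each $y_0\in L^2(\Omega)$ admits a control $u$ with
$$|u|_{L^\infty(Q)}\leq C_T\qquad\mbox{and}\qquad y(T;y_0,u,0)=0.$$
\end{theorem}

Theorem \ref{th3} settles the global question of \cite{FLTM} for the model (\ref{power}), for all $p>2$ and all $n$ (take $q=p-1$). It also covers anisotropic equations in the class of \cite{DLZ}. One example, with $p=4$, is $A=b(s)\eta+|\eta|^2\eta$, where the symmetric matrix $b$ is smooth, even, bounded, Lipschitz and uniformly positive definite, and $f$ is smooth, odd and Lipschitz. For the $p$-Laplacian with $1<p<2$, neither approximate controllability nor global null controllability holds in any fixed time (Remark \ref{sharp}).

In Theorems \ref{th1} and \ref{th2} the leader succeeds whatever the followers do in $\mathcal V_{\rho_1}$, and in particular at every Nash equilibrium. No condition is needed on the size of $y_0$, the number of followers, their costs, or the position of the regions. On the other hand, the conclusion with followers is approximate, whereas the local conclusion in \cite{DLZ} is exact. We do not address the existence of equilibria, and we do not estimate the size of the controls.

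The proofs exploit the fact that large gradients make the medium a very good conductor. A large constant control makes the equation forget its initial value, and the Borsuk-Ulam theorem then selects a sequence of such pulses that brings the state back near zero. For general targets, we build radial trajectories that are confined to a ball, keep a large gradient there, and return near zero. Running one of them replaces an arbitrary state by its mean value on the ball. Repeating this operation enlarges the effective control region until it fills $\Omega$. The use of large trajectories from zero to zero is in the spirit of Coron's return method \cite{Co}, and the enlargement follows the saturation principle of geometric control \cite{AS}.

Section 2 proves the loss of memory. Section 3 solves a one-dimensional control problem with a bound on the outgoing flux. Section 4 deduces approximate controllability of a model equation in any dimension. Theorems \ref{th1}--\ref{th3} are proved in Section 5.

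\section{Loss of memory for quasi-linear parabolic equations}

Only (H1) is used in this section. For $\lambda\in\R$, let $S_\lambda(t)y_0$ denote the solution of $y_t+\cA y=\lambda\xi_0$ with $y(0)=y_0$. Our aim is the following statement.

\begin{proposition}\label{forget}
Let $\cK\subset L^2(\Omega)$ be compact, $t_0\in(0,1]$ and $\e>0$. If $|\lambda|$ is large enough, then
$$\|S_\lambda(t_0)y_0-S_\lambda(t_0)y_0'\|\leq\e,\qquad\forall\ y_0,y_0'\in\cK.$$
\end{proposition}

We begin with some standard estimates.

\begin{lemma}\label{basic}
Let $y_t+\cA y=g$ and $z_t+\cA z=h$ on $(0,\tau)$, where $\tau\leq3$, and put $w=y-z$. The following hold for $0<t\leq\tau$, with $C$ and $\Lambda(t)$ independent of $\tau$, $g$, $h$ and the initial values.

\smallskip

{\rm(1)} $\|w(t)\|^2\leq C\|w(0)\|^2+C\int_0^t|g-h|_{V'}^{p'}ds$.

\smallskip

{\rm(2)} If $g=h$, then $\int_t^\tau|w|_V^pds\leq\Lambda(t)$.

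\smallskip

{\rm(3)} If $g\leq h$ are square integrable, then $\|w_+(t)\|\leq C\|w_+(0)\|$.
\end{lemma}

\pf By (\ref{mon}) and Young's inequality,
$$\frac d{dt}\|w\|^2+c_0|w|_V^p\leq2C_0\|w\|^2+C|g-h|_{V'}^{p'}.$$
This gives (1). If $g=h$, then $X=\|w\|^2$ satisfies $X'+cX^{p/2}\leq C$. Hence $X(t)\leq C(1+t^{-2/(p-2)})$, and integrating the displayed inequality gives (2). For (3), test with $w_+$ and use (\ref{mon}) on the set $\{w>0\}$.
\endpf

By (1), $S_\lambda(t)y_0$ is jointly continuous in $(\lambda,t,y_0)$. By (2) with $z=0$, every uncontrolled solution visits a fixed closed ball of $V$ at some time in $(\tau/2,\tau)$. This ball is compact in $L^2(\Omega)$. Therefore
\begin{equation}\label{comp}
\overline{S_0(\tau)L^2(\Omega)}\ \mbox{ is compact in }L^2(\Omega)\mbox{ for every }\tau\in(0,1].
\end{equation}

The next lemma says that a large source raises the state in the whole domain. It rests on a logarithmic estimate of Moser's type \cite{Mo}.

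\begin{lemma}\label{flood}
Let $K>0$, and let $Y_\lambda(t)=S_\lambda(t)(-K)$ be the solution with constant initial value $-K$. For each $h\in(0,1]$,
$$\|(K-Y_\lambda(h))_+\|\to0\qquad\mbox{as }\lambda\to+\infty.$$
\end{lemma}

\pf By (\ref{mon}), $f(s,0)\leq C_0|s|$ for $s<0$. Thus $-Ke^{C_0t}$ is a subsolution when $\lambda\geq0$, and testing with $(-Ke^{C_0t}-Y_\lambda)_+\in V$ gives $Y_\lambda\geq-Ke^{C_0t}$. On $\Omega\times(0,1)$ the function $U=Y_\lambda+Ke^{C_0}+1$ therefore satisfies $U\geq1$ and $|Y_\lambda|\leq CU$.

Let $\Omega'\Subset\Omega$ be a smooth connected open set containing the support of $\xi_0$. Take $\zeta\in C_0^\infty(\Omega)$ with $0\leq\zeta\leq1$ and $\zeta=1$ on $\Omega'$. Testing the equation with $\zeta^pU^{1-p}$ yields
\begin{align*}
&\lambda\int_\Omega\xi_0U^{1-p}dx+(p-1)\int_\Omega\zeta^pU^{-p}A\cdot\nabla Udx\\
&\qquad=\frac1{2-p}\frac d{dt}\int_\Omega\zeta^pU^{2-p}dx+\int_\Omega\zeta^{p-1}U^{1-p}(pA\cdot\nabla\zeta+\zeta f)dx.
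\end{align*}
By (H1), we have $A\cdot\nabla U\geq c|\nabla U|^p-CU^p$ and $|A|+|f|\leq C(U^{p-1}+|\nabla U|^{p-1})$. Since $p>2$, we also have $U^{2-p}\leq1$. Young's inequality now gives, with $C$ independent of $\lambda$,
$$\int_0^1\int_{\Omega'}\big(|\nabla\log U|^p+\lambda\xi_0U^{1-p}\big)dxdt\leq C.$$

Fix $\delta\in(0,h)$ and choose $t_\lambda\in(h-\delta,h)$ at which the inner integral is at most $C/\delta$. By Poincar\'e's inequality, $\log U(t_\lambda)$ minus its mean over $\Omega'$ is bounded in $L^p(\Omega')$. By Jensen's inequality, $\int_\Omega\xi_0\log U(t_\lambda)dx\to+\infty$. So the mean tends to $+\infty$, and $U(t_\lambda)\to+\infty$ in measure on $\Omega'$. Hence
$$\limsup_{\lambda\to+\infty}\|(K-Y_\lambda(t_\lambda))_+\|\leq K(1+e^{C_0})|\Omega\setminus\Omega'|^{1/2}.$$
Comparing $Y_\lambda(t_\lambda+\cdot)$ with $S_0(\cdot)K$ by Lemma \ref{basic}(3), we obtain
$$\limsup_{\lambda\to+\infty}\|(K-Y_\lambda(h))_+\|\leq\sup_{t\leq\delta}\|K-S_0(t)K\|+CK|\Omega\setminus\Omega'|^{1/2},$$
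where now $C$ is independent of $\delta$ and $\Omega'$. The right side can be made arbitrarily small.
\endpf

\noindent{\bf Proof of Proposition \ref{forget}. } The equation for $-y$ also satisfies (H1), so it suffices to treat $\lambda>0$. Write $t_0=2\tau$. Choose $K>0$ with $\|(|y_0|-K)_+\|\leq\e$ for all $y_0\in\cK$, and let $Y=Y_\lambda$ be as in Lemma \ref{flood}. We shall trap every solution between $Y$ and a time shift of $Y$.

\step1 Put $\Lambda=\Lambda(\tau/2)$. Take an integer $L$ such that $\{w\ |\ |w|_V^p\leq4\Lambda/\tau\}$ is covered by fewer than $L/2$ sets of diameter at most $\e$ in $L^2(\Omega)$. This $L$ does not depend on $\lambda$. Let $h=\tau/L$ and $w_i(t)=Y(t+ih)-Y(t)$ for $1\leq i\leq L$.

By Lemma \ref{basic}(2), there is $t_*\in(\tau/2,\tau)$ with $\sum_i|w_i(t_*)|_V^p\leq2L\Lambda/\tau$. At least $L/2$ terms of this sum are at most $4\Lambda/\tau$. So there are $i<j$ with
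$$\|Y(t_*+jh)-Y(t_*+ih)\|=\|w_j(t_*)-w_i(t_*)\|\leq\e.$$
Set $\ell=(j-i)h$. Since $t_*+ih\leq t_0$, Lemma \ref{basic}(1) gives
\begin{equation}\label{shift}
\|Y(t_0+\ell)-Y(t_0)\|\leq C\e.
\end{equation}

\step2 The number $\ell$ lies in the fixed finite set $\{h,\dots,Lh\}$. By Lemma \ref{flood}, $\|(K-Y(\ell))_+\|\leq\e$ for all large $\lambda$. For $y_0\in\cK$ we then have $\|(Y(0)-y_0)_+\|\leq\e$ and $\|(y_0-Y(\ell))_+\|\leq2\e$. Lemma \ref{basic}(3) implies
$$\|(Y(t_0)-S_\lambda(t_0)y_0)_+\|+\|(S_\lambda(t_0)y_0-Y(t_0+\ell))_+\|\leq C\e.$$
Together with (\ref{shift}), this gives $\|S_\lambda(t_0)y_0-Y(t_0)\|\leq C\e$. As $C$ is independent of $\e$, the proposition follows.
\endpf

\section{Boundary controllability of a one-dimensional equation}

Let $\psi\in C^\infty(\R)$ be odd and satisfy
\begin{equation}\label{psi}
c(1+|s|)^{p-2}\leq\psi'(s)\leq C(1+|s|)^{p-2}.
\end{equation}
Fix $0<r<R$ and $G_0,G_1\in C_0^\infty(r,R)$, and set $\cL g=\rho^{1-n}(\rho^{n-1}\psi(g_\rho))_\rho$. On the rectangle $\cQ=[r,R]\times[0,\tau]$, consider
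\begin{equation}\label{rad}
Y_t=\cL Y-\cL G_1,\qquad Y(r,t)=\sigma(t),\qquad Y(R,t)=0,\qquad Y(\cdot,0)=G_0,
\end{equation}
with a control $\sigma\in C_0^\infty(0,\tau)$.

The leading coefficient of this equation is comparable to $(1+|Y_\rho|)^{p-2}$, the lower order terms are $O((1+|Y_\rho|)^{p-1})$, and the compatibility conditions hold to all orders. By the classical theory (\cite[Chapter VI, Section 5]{La}) and Schauder estimates, (\ref{rad}) has a unique solution $Y\in C^\infty(\cQ)$. Its $C^{2+\alpha,1+\alpha/2}$ norm stays bounded when $\sigma$ ranges over a bounded subset of a finite dimensional space. By the maximum principle and compactness, $\sigma\mapsto Y\in C^{2,1}(\cQ)$ is then continuous on such a space.

\begin{proposition}\label{oned}
There is $K>0$ such that, for all $\tau,\e>0$, some $\sigma\in C_0^\infty(0,\tau)$ gives
$$\max_{[r,R]}|Y(\cdot,\tau)-G_1|\leq\e\qquad\mbox{and}\qquad\max_{[0,\tau]}|Y_\rho(R,\cdot)|\leq K.$$
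\end{proposition}

What matters later is that $K$ does not depend on $\tau$ or $\e$. The proof follows the sign regions of $Y-G_1$, as in Sturm's theory \cite{Mat}, and selects the control by an argument of Knaster-Kuratowski-Mazurkiewicz type. Forcing many sign changes on a difference of solutions is also the idea of \cite{LW}, where it is carried out by a shooting method for a semilinear equation.

\medskip

\pf Put $Z=Y-G_1$. We call $\{\rho=r\}$, $\{\rho=R\}$, $\{t=0\}$ and $\{t=\tau\}$ the left side, right side, bottom and top of $\cQ$.

The difference $W$ of two solutions of the differential equation in (\ref{rad}) satisfies $W_t=\rho^{1-n}(\rho^{n-1}DW_\rho)_\rho$ with a smooth $D>0$. This applies to $Z$, since $G_1$ is a stationary solution. We shall use that
\begin{equation}\label{path}
\mbox{each component of }\{W\neq0\}\mbox{ meets the left side, the right side or the bottom.}
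\end{equation}
Otherwise $e^{-t}|W|$ would attain a positive maximum over the component at a point off the parabolic boundary, which contradicts the equation. The components are relatively open in $\cQ$, hence path connected.

\step1 {\it Choice of $K$.} For $b>0$, define stationary solutions $\Gamma_\pm$ by
$$\psi(\Gamma_\pm')=\psi(G_1')\mp b\rho^{1-n},\qquad\Gamma_\pm(R)=0.$$
Fix $b$ so large that $\Gamma_-\leq G_i\leq\Gamma_+$ for $i=0,1$, and put $K=|\Gamma_\pm'(R)|+1$. We claim:

\smallskip

$(*)$ If $|Y_\rho(R,t_0)|\geq K$, there is a path from the left side to $(R,t_0)$ along which $Z\neq0$, except at the endpoint $(R,t_0)$.

\smallskip

Suppose that $Y_\rho(R,t_0)\leq-K$. Then $Y>\Gamma_+$ on a segment $(R-\delta,R)\times\{t_0\}$. The component of $\{Y>\Gamma_+\}$ containing this segment meets neither the bottom nor the right side. By (\ref{path}) it meets the left side, and $Z>0$ on it. The case $Y_\rho(R,t_0)\geq K$ is handled with $\Gamma_-$.

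\step2 {\it A bound at the final time.} There is $C_*$, depending on $\tau$ but not on $\sigma$, such that
\begin{equation}\label{tv}
\int_r^R|Z_\rho(\rho,\tau)|d\rho\leq C_*,\qquad\forall\ \sigma\in C_0^\infty(0,\tau/2).
\end{equation}
To see this, put
\begin{align*}
\mathcal D&=\int_r^R\rho^{n-1}\big[\psi(Y_\rho)-\psi(G_1')\big]Z_\rho\,d\rho,\\
\mathcal E&=\int_r^R\rho^{n-1}\int_0^{Z_\rho}\big[\psi(G_1'+s)-\psi(G_1')\big]ds\,d\rho.
\end{align*}
By (\ref{psi}), $\mathcal D\geq c\int_r^R|Z_\rho|^pd\rho$ and $c\int_r^R|Z_\rho|^2d\rho\leq\mathcal E\leq\mathcal D$. For $t\geq\tau/2$ the function $Z$ vanishes at both ends. There $X=\int_r^R\rho^{n-1}Z^2d\rho$ and $\mathcal E$ satisfy
$$X'=-2\mathcal D\leq-cX^{p/2},\qquad\mathcal E'=-\int_r^R\rho^{n-1}Z_t^2d\rho\leq0.$$
Hence $X(3\tau/4)\leq C\tau^{-2/(p-2)}$ and $\frac\tau4\mathcal E(\tau)\leq\int_{3\tau/4}^\tau\mathcal D\,dt\leq\frac12X(3\tau/4)$. This proves (\ref{tv}).

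\step3 {\it A family of controls.} Fix $N$ with $2(N-1)\e>C_*$. Choose disjoint open intervals $I_1,\dots,I_N\subset(0,\tau/2)$, numbered from left to right. Choose $h>0$ and $\beta_k\in C_0^\infty(I_k)$ with $0\leq\beta_k\leq1$ and $\beta_k=1$ on an interval $[t_k,t_k+h]$. For $\theta\in[0,\infty)^N$ we use
$$\sigma=\sum_{k=1}^N(-1)^k\theta_k\beta_k,\qquad F(\theta)=\max_{[0,\tau]}|Y_\rho(R,\cdot)|.$$
The function $F$ is continuous, and $F(0)<K$ by $(*)$. We now choose $M_1,\dots,M_N>0$ successively so that, on the box $\Theta=\prod_k[0,M_k]$,
\begin{equation}\label{face}
F(\theta)>K\quad\mbox{whenever }\theta_k=M_k\mbox{ for some }k.
\end{equation}

Suppose $M_1,\dots,M_{k-1}$ are given. We treat even $k$; for odd $k$ reverse all signs. By the maximum principle for $Z$, we have $Y(\cdot,t_k)\geq-M'$, with $M'$ depending only on $G_0$, $G_1$ and $M_1,\dots,M_{k-1}$. For $a>0$ define $\Gamma$ by
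$$\rho^{n-1}\psi(\Gamma'(\rho))=-2a\int_\rho^{R+1}s^{n-1}ds,\qquad\Gamma(R)=0.$$
Then $\cL\Gamma=2a$ and $\Gamma$ is decreasing. As $a\to\infty$, we have $\Gamma'(R)\to-\infty$ and $\Gamma(r)=O(a^{1/(p-1)})=o(a)$. Fix $a\geq\max|\cL G_1|$ with $\Gamma'(R)<-K$ and $\Gamma(r)-ah\leq-M'$, and put $M_k=\Gamma(r)$.

If $\theta_k=M_k$, then $\Gamma(\rho)-a(t_k+h-t)$ is a subsolution on $[r,R]\times[t_k,t_k+h]$ and lies below $Y$ on the parabolic boundary. So $Y(\cdot,t_k+h)\geq\Gamma$. Both functions vanish at $R$, whence $Y_\rho(R,t_k+h)\leq\Gamma'(R)<-K$. This proves (\ref{face}).

\step4 {\it Selection of $\theta$.} Let $U_k$ be the set of $\theta\in\Theta$ for which some path in $\{(-1)^kZ>0\}$ joins $\{r\}\times I_k$ to a point $(\rho_k,\tau)$ with $(-1)^kZ(\rho_k,\tau)>\e$. Each $U_k$ is relatively open in $\Theta$, and $\theta\notin U_k$ if $\theta_k=0$.

No $\theta$ belongs to all the $U_k$. Indeed, the paths with indices $k$ and $k+1$ carry opposite signs, so they are disjoint. Two paths in a rectangle whose endpoints interlace on the boundary must meet. It follows that $\rho_N<\dots<\rho_1$. The total variation of $Z(\cdot,\tau)$ would then exceed $2(N-1)\e$, contrary to (\ref{tv}).

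Let $d_k(\theta)={\rm dist}(\theta,\Theta\setminus U_k)$, and let $\pi_k$ be the nearest point projection of $\R$ onto $[0,M_k]$. By Brouwer's theorem there is $\theta\in\Theta$ with
$$\theta_k=\pi_k\big(\theta_k+K-F(\theta)-d_k(\theta)\big),\qquad k=1,\dots,N.$$
By (\ref{face}), $\theta_k<M_k$ for all $k$. Hence $K-F(\theta)\leq d_k(\theta)$ for all $k$, with equality if $\theta_k>0$. Some $d_k(\theta)$ vanishes, so $F(\theta)\geq K$, and in particular $\theta\neq0$. For each $k$ with $\theta_k>0$ we get $0\leq d_k(\theta)=K-F(\theta)\leq0$. We conclude that
$$F(\theta)=K\qquad\mbox{and}\qquad\theta\notin U_1\cup\dots\cup U_N.$$

\step5 {\it Conclusion.} For this $\theta$, suppose that $|Z(\rho_0,\tau)|>\e$ for some $\rho_0$. Let $\mathcal C$ be the component of $\{Z\neq0\}$ containing $(\rho_0,\tau)$. It misses the right side. It also misses the left side, because $\theta$ lies in no $U_k$. By (\ref{path}), $\mathcal C$ contains a path from the bottom to the top. Since $F(\theta)=K$, claim $(*)$ provides a path from the left side to the right side. The two paths meet, at a point where $Z\neq0$. Thus $\mathcal C$ meets the left side, a contradiction.
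\endpf

\section{Approximate controllability of a model equation}

Assume (H2). Choose a smooth even function $\psi'$ with $\phi'(s)+e^{-s^2}\leq\psi'(s)\leq\phi'(s)+2e^{-s^2}$, and let $\psi$ be its odd primitive. Then (\ref{psi}) holds and $\psi-\phi$ is bounded. Put
$$A_0(\eta)=\psi(H(\eta))\nabla H(\eta),\qquad A_0(0)=0,\qquad\cB y=-\nabla\cdot A_0(\nabla y).$$
By (H2),
\begin{equation}\label{AB}
|\cA y-\cB y|_{V'}\leq C,\qquad\forall\ y\in V.
\end{equation}
For $\eta\neq0$ we have $DA_0=\psi'(H)\nabla H\otimes\nabla H+\psi(H)D^2H$, while $\frac12D^2(H^2)=\nabla H\otimes\nabla H+HD^2H$. So the symmetric matrix $DA_0(\eta)$ is comparable to $(1+|\eta|)^{p-2}I$. Integration along segments gives
\begin{equation}\label{A0}
\begin{array}{l}
[A_0(\eta)-A_0(\eta')]\cdot(\eta-\eta')\geq c(1+|\eta|+|\eta'|)^{p-2}|\eta-\eta'|^2,\\[2mm]
|A_0(\eta)-A_0(\eta')|\leq C(1+|\eta|+|\eta'|)^{p-2}|\eta-\eta'|.
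\end{array}
\end{equation}
Thus the model equation $y_t+\cB y=g$ satisfies (H1). Moreover, two of its solutions $y$ and $\tilde y$, with right sides $g$ and $\tilde g$, obey
\begin{equation}\label{stab}
\|y(t)-\tilde y(t)\|^2\leq\|y(s)-\tilde y(s)\|^2+C\int_s^t|g-\tilde g|_{V'}^{p'}dt',\qquad s\leq t.
\end{equation}

Let $O\subset\Omega$ be open and $z,z'\in L^2(\Omega)$. We write $z\rs_Oz'$ if, for every $\e>0$, there are $\tau\in(0,\e)$ and $u\in L^2(O\times(0,\tau))$, extended by zero, such that the solution of $y_t+\cB y=u$, $y(0)=z$, satisfies $\|y(\tau)-z'\|<\e$. By (\ref{stab}), one may take $u\in C_0^\infty(O\times(0,\tau))$, and the relation is transitive and closed in $L^2(\Omega)\times L^2(\Omega)$. Also
\begin{equation}\label{kick}
z\rs_Oz+h,\qquad\forall\ z\in L^2(\Omega),\ h\in L^2(O).
\end{equation}
Indeed, for $z\in V$ and $h\in C_0^\infty(O)$, the function $z+th/\tau$ solves the model equation with control $h/\tau$, up to an error that is bounded in $V'$ uniformly in $\tau$. The general case follows by closedness.

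The goal of this section is the following result.

\begin{proposition}\label{model}
$z\rs_\omega z'$ for all $z,z'\in L^2(\Omega)$.
\end{proposition}

Let $H_0$ be the dual norm of $H$. It is strictly convex, and smooth away from $0$. From now on, balls are the sets $B_R(x_0)=\{x\ |\ H_0(x-x_0)<R\}$, and a radial function is a function of $\rho=H_0(x-x_0)$. The identities $H(\nabla H_0(x))=1$ and $\nabla H(\nabla H_0(x))=x/H_0(x)$ give, for smooth radial $g$ and $\rho>0$,
\begin{equation}\label{radial}
A_0(\nabla g)=\psi(g_\rho)\frac{x-x_0}\rho,\qquad\cB g=-\cL g.
\end{equation}
For the Finsler heat equation this reduction can be found in \cite{AIS}.

Fix an open set $O\subset\Omega$ and a ball $B=B_R(x_0)\Subset\Omega$ with $x_0\in O$. Let $\mathcal G$ be the space of radial functions in $C_0^\infty(B\setminus\{x_0\})$. A {\it loop} of length $\tau'$ is a function $Y$ on $\Omega\times\R$, vanishing outside $B\times(0,\tau')$, together with times $0=t_0<\dots<t_L=\tau'$. We require that on each $\Omega\times(t_{j-1},t_j)$ the function $Y$ be Lipschitz and satisfy
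$$Y_t+\cB Y=u+e,$$
for some given $u\in L^2(O\times(0,\tau'))$ and $e\in L^{p'}(0,\tau';V')$. The {\it defect} of the loop is
$$\sum_{j=0}^L\|Y(t_j+)-Y(t_j-)\|+\sum_{j=1}^L\Big(\int_{t_{j-1}}^{t_j}|e|_{V'}^{p'}dt\Big)^{1/2}.$$

\begin{lemma}\label{loop}
Let $G\in\mathcal G$ and $\tau,\delta>0$. There is a loop of length $\tau'\in[\tau,\tau+\delta]$ and defect at most $\delta$ such that $|\nabla Y(t)-\nabla G|\leq1$ in $\Omega$ for all $t\in(0,\tau')$ outside a set of measure at most $\delta$.
\end{lemma}

\pf We first connect two given functions $G_0,G_1\in\mathcal G$. Choose $r\in(0,R/2)$ so small that $\overline{B_{2r}(x_0)}$ lies in $O$ and misses their supports. Let $\chi(\rho)$ be smooth, with values in $[0,1]$, equal to $0$ near $r$ and to $1$ for $\rho\geq2r$. Multiply by $\chi$ the solution given by Proposition \ref{oned} for a time $\tau_1$ and an accuracy $\e_1$, and extend the product by zero to $\Omega$.

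The resulting function $Y$ is Lipschitz, starts from $G_0$, and ends within $\e_1$ of $G_1$ in the maximum norm. By (\ref{radial}), $Y_t+\cB Y=u+e$, where $u$ is bounded and supported in $\overline{B_{2r}(x_0)}$. The term $e$ is the sum of $-\cL G_1$ and a surface measure on $\partial B$ with density bounded by $C\psi(K)$. By the trace theorem, $|e(t)|_{V'}$ is bounded independently of $\tau_1$ and $\e_1$. So this connection has arbitrarily small length and makes an arbitrarily small contribution to the defect.

Next let $h=\tau/J$, with $J$ a large integer. By (\ref{radial}), $\cB G\in\mathcal G$. On $(0,h)$ consider $Y=G-t\cB G$, with $u=0$ and $e=\cB(G-t\cB G)-\cB G$. By (\ref{A0}), $|e(t)|_{V'}\leq Ct$. Hence $J$ copies of this piece contribute at most $CJh^{(1+p')/2}$ to the defect, which tends to $0$ because $p'>1$. Fix $J$ such that this is at most $\delta/2$ and $h|\nabla\cB G|\leq1$.

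Place before each copy a connection from $0$ to $G$, and after it a connection from $G-h\cB G$ to $0$. These $2J$ connections can be chosen with total length and total defect at most $\delta/2$.
\endpf

Let $P_Bz$ be the function equal to $z$ outside $B$, and to the mean of $z$ over $B$ inside $B$. Thus $P_B$ is an orthogonal projection in $L^2(\Omega)$. The next lemma applies to states with no symmetry.

\begin{lemma}\label{aver}
$z\rs_OP_Bz$ for every $z\in L^2(\Omega)$.
\end{lemma}

\pf The space $V_B=\{\varphi\in V\ |\ \nabla\varphi=0\mbox{ in }B\}$ is dense in the range of $P_B$. By closedness we may assume that $\bar z=P_Bz$ belongs to $V_B$. Fix $\tau\in(0,1)$. The constants below may depend on $z$ and $B$, but not on $\tau$ or on the loop.

\step1 Let $Y$ be a loop with length $\tau'\leq2$, control $u$ and defect at most $\delta$. Define $w\in C([0,\tau'];L^2(\Omega))$ by
$$w_t+\cB(Y+w)-\cB Y=0,\qquad w(0)=z.$$
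In other words, on each piece $Y+w$ solves the model equation with right side $u+e$. Let $y$ solve $y_t+\cB y=u$, $y(0)=z$. Applying (\ref{stab}) on each piece and adding the jumps of $Y$, we obtain
\begin{equation}\label{yw}
\|y(\tau')-w(\tau')\|\leq C\delta.
\end{equation}

At almost every point one of $\nabla Y$ and $\nabla\bar z$ vanishes, so $\cB(Y+\bar z)=\cB Y+\cB\bar z$. Hence $W=w-\bar z$ satisfies
$$W_t+\cB(Y+\bar z+W)-\cB(Y+\bar z)=-\cB\bar z.$$
Testing with $W$ and using (\ref{A0}), we find for $0\leq s\leq t\leq\tau'$ that
\begin{equation}\label{W1}
\|W(t)\|^2+c\int_s^t\int_\Omega\big(|\nabla W|^p+|\nabla Y|^{p-2}|\nabla W|^2\big)dxdt'\leq\|W(s)\|^2+C(t-s).
\end{equation}
In particular, $A_0(\nabla w)$ is bounded in $L^{p'}(\Omega\times(0,\tau'))$. Now $W(0)$ is orthogonal to $V_B$, and $Y=0$ outside $B$. So for every $\varphi\in V_B$,
\begin{equation}\label{W2}
|(W(t),\varphi)|=\Big|\int_0^t\int_{\Omega\setminus B}A_0(\nabla w)\cdot\nabla\varphi\,dxdt'\Big|\leq Ct^{1/p}|\varphi|_V.
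\end{equation}

\step2 Choose $G_j\in\mathcal G$ such that $|\nabla G_j|\geq j+1$ on $B$, except on a set of measure at most $1/j$. Large multiples of suitable radial bump functions have this property. Apply Lemma \ref{loop} to $G_j$ with $\delta=1/j$, and denote the resulting objects by $Y_j$, $\tau_j'$, $W_j$ and $y_j$. Then $|\nabla Y_j|\geq j$ on $B\times(0,\tau)$, except on a set of measure at most $C/j$. By (\ref{W1}) and H\"older's inequality,
$$\int_0^\tau\int_B|\nabla W_j|^2dxdt\leq Cj^{2-p}+Cj^{-(1-2/p)}\to0.$$
After passing to a subsequence, $\nabla W_j(t)\to0$ in $L^2(B)$ for almost every $t\in(0,\tau)$.

By Fatou's lemma, $\liminf_j|W_j(t)|_V^p$ is integrable on $(0,\tau)$, whereas $\tau/t$ is not. We may therefore fix one of the times above at which $\liminf_j|W_j(t)|_V^p<\tau/t$. Along a further subsequence, $W_j(t)$ converges weakly in $V$ and strongly in $L^2(\Omega)$ to some $W_*\in V_B$ with $t|W_*|_V^p\leq\tau$. Taking $\varphi=W_*$ in (\ref{W2}) gives $\|W_*\|^2\leq C\tau^{1/p}$.

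Finally, (\ref{W1}) on $(t,\tau_j')$ and (\ref{yw}) yield, along this subsequence,
$$\limsup_{j\to\infty}\|y_j(\tau_j')-\bar z\|^2\leq C\tau^{1/p}+C\tau.$$
Since $\tau_j'\to\tau$ and $\tau$ is arbitrary, the lemma follows.
\endpf

Call an open set $O\subset\Omega$ {\it accessible} if $z\rs_\omega z+h$ for all $z\in L^2(\Omega)$ and $h\in L^2(O)$. An accessible set can serve as a new control region.

\begin{lemma}\label{sat}
If $O$ is accessible and $z\rs_Oz'$, then $z\rs_\omega z'$.
\end{lemma}

\pf Let $y_t+\cB y=u$ and $y(0)=z$, with $u\in C_0^\infty(O\times(0,\tau))$. Put $U(t)=\int_0^tu\,ds$ and $t_j=j\tau/J$. Define $U_J(t)=U(t_j)$ for $t_j\leq t<t_{j+1}$, and $U_J(\tau)=U(\tau)$.

The function $\tilde y=y-U+U_J$ agrees with $y$ at $t=0$ and $t=\tau$. It jumps by $U(t_j)-U(t_{j-1})\in L^2(O)$ at $t_j$, for $1\leq j\leq J$. Between these times it solves the model equation with right side $\cB\tilde y-\cB y$. By (\ref{A0}), this right side tends to $0$ in $L^{p'}(0,\tau;V')$ as $J\to\infty$.

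Let $\hat y$ start from $z$, have the same jumps, and evolve without control between them. Summing (\ref{stab}) over the subintervals shows that $\hat y(\tau)\to y(\tau)$. For fixed $J$, each of the $J$ jumps can be realized with any accuracy, in arbitrarily short time, by a control in $\omega$. By (\ref{stab}), the errors made in this way are not amplified later. So $y(\tau)$ can be approached with controls in $\omega$, in a time arbitrarily close to $\tau$.
\endpf

\noindent{\bf Proof of Proposition \ref{model}. } Let $O$ be the union of all accessible sets. It contains $\omega$ by (\ref{kick}). It is itself accessible, by a partition of unity, transitivity and closedness. We must show that $O=\Omega$.

\step1 Let $D\Subset\Omega$ be a ball centered in $O$, and let $a\in\R$. By adding a function supported in $D\cap O$, we can give any state the mean value $a$ on $D$. Lemmas \ref{aver} and \ref{sat} then show that
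\begin{equation}\label{paint}
z\rs_\omega z\,\mathbb I_{\Omega\setminus D}+a\,\mathbb I_D,\qquad\forall\ z\in L^2(\Omega),
\end{equation}
where $\mathbb I$ denotes the characteristic function.

\step2 We prove that every ball $B\Subset\Omega$ centered in $O$ is accessible. Translate so that $B=B_R(0)$, and choose $r\in(0,R)$ with $\overline{B_r(0)}\subset O$. Put $E=B\setminus\overline{B_r(0)}$. For $b\in E$, let $D_b$ be the ball with center $rb/H_0(b)$ and radius $H_0(b)-r$. Its center lies in $O$, and $D_b\subset B_{H_0(b)}(0)$.

Take $z\in L^2(\Omega)$, $g\in C(\overline B)$, and a dense sequence $(b_i)$ in $E$. Starting from $z$, apply (\ref{paint}) with $D=D_{b_i}$ and $a=g(b_i)$ for $i=1,\dots,J$, in order of nonincreasing $H_0(b_i)$. The resulting state $z_J$ equals $z$ outside $B$, and $|z_J|\leq|z|+\max|g|$.

Fix $x\in E$. The set $\{b\in E\ |\ x\in D_b\}$ is open. It contains $sx$ for $1<s<R/H_0(x)$, and all its points satisfy $H_0(b)>H_0(x)$. Hence, for large $J$, the last ball applied that contains $x$ is some $D_{b^J}$, with
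$$z_J(x)=g(b^J)\qquad\mbox{and}\qquad H_0(b^J)\to H_0(x).$$
Let $b$ be a limit point of $(b^J)$, and put $b'=rb/H_0(b)$. Then $H_0(b)=H_0(x)$ and $H_0(x-b')+H_0(b')\leq H_0(x)$. By strict convexity of $H_0$, the point $x$ is a positive multiple of $b'$, so $b=x$. Thus $z_J(x)\to g(x)$.

By dominated convergence, $z_J\to g$ in $L^2(E)$. On $B_r(0)\subset O$ the state can be changed at will. Consequently $z\rs_\omega z\,\mathbb I_{\Omega\setminus B}+g\,\mathbb I_B$. By closedness this holds for all $g\in L^2(B)$, so $B$ is accessible.

\step3 Every point of $\overline O\cap\Omega$ lies in a ball $B\Subset\Omega$ centered in $O$. By Step 2, it lies in $O$. Since $\Omega$ is connected, $O=\Omega$.
\endpf

\section{Proofs of the main controllability results}

\subsection{Proofs of Theorems \ref{th1} and \ref{th2}}

The leader will act only during the last $3\tau$ units of time, with $3\tau<\min\{T,1\}$. The followers have little influence over so short a period. Indeed, $p'<2$, and H\"older's inequality gives
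\begin{equation}\label{foll}
\int_{T-3\tau}^T\Big|\sum_{k=1}^m\xi_kv_k\Big|_{V'}^{p'}dt\leq C\rho_1^{p'}\tau^{1-p'/2},\qquad\forall\ v\in\mathcal V_{\rho_1}.
\end{equation}
In both proofs it suffices to obtain (\ref{goal}) with $C\e$ in place of $\e$, where $C$ is independent of $\e$.

\medskip

\noindent{\bf Proof of Theorem \ref{th1}. } A solution of (\ref{sys}) solves the model equation with right side $\xi_0u+\sum_k\xi_kv_k+\cB y-\cA y$. By (\ref{AB}), (\ref{stab}) and (\ref{foll}), we can fix $\tau$ with the following property. Whatever $y_0$, $u$, $v\in\mathcal V_{\rho_1}$ and $t_0\in[T-3\tau,T]$ are, the solution of
$$\tilde y_t+\cB\tilde y=\xi_0u,\qquad\tilde y(t_0)=y(t_0),$$
satisfies $\|y(T)-\tilde y(T)\|\leq\e$.

We apply Section 2 to the model equation, whose flow we denote by $\tilde S_\lambda$. By (\ref{comp}) and Proposition \ref{forget}, there is $\lambda$ such that $z=\tilde S_\lambda(\tau)0$ satisfies
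$$\|\tilde S_\lambda(\tau)\tilde S_0(\tau)w-z\|\leq\e,\qquad\forall\ w\in L^2(\Omega).$$
By Proposition \ref{model}, some $u_1\in C_0^\infty(\omega\times(0,\tau_1))$ with $\tau_1<\tau$ steers the model equation from $z$ to within $\e$ of $y_1$. Note that $\xi_0u_1=u_1$.

Put $t_0=T-2\tau-\tau_1$. Take $u=0$ on $(0,t_0+\tau)$, $u=\lambda$ on $(t_0+\tau,t_0+2\tau)$, and $u(t)=u_1(t-t_0-2\tau)$ afterwards. Then $\|\tilde y(T)-y_1\|\leq2\e$ regardless of $\tilde y(t_0)$. Hence $\|y(T)-y_1\|\leq3\e$.
\endpf

\noindent{\bf Proof of Theorem \ref{th2}. } Fix $\tau$ so small that the right side of (\ref{foll}) is at most $\e^2$. By Lemma \ref{basic}(1) and a translation in time, it suffices to find a step function $u(t)$ on $(0,3\tau)$ such that
\begin{equation}\label{red}
\|y(3\tau;y_0,u,0)\|\leq C\e,\qquad\forall\ y_0\in L^2(\Omega).
\end{equation}

\step1 By (\ref{comp}), $\cK_0=\overline{S_0(\tau)L^2(\Omega)}$ is compact. So there is an orthogonal projection $P$ of finite rank with $\|w-Pw\|\leq\e$ on $\cK_0$. Let $N={\rm rank}\,P+1$. For $\theta\in\R^N$, let $u_\theta$ equal $\theta_k$ on the $k$-th of $N$ equal subintervals of $(\tau,2\tau)$, and $0$ elsewhere.

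We define $M_k>0$ and compact sets $\cK_k$ for $k=1,\dots,N$ by induction. Given $\cK_{k-1}$, use Proposition \ref{forget} to choose $M_k$ such that each of the two sets $S_{\pm M_k}(\tau/N)\cK_{k-1}$ has diameter at most $\e$. Then put
$$\cK_k=\big\{S_\lambda(\tau/N)w\ \big|\ |\lambda|\leq M_k,\ w\in\cK_{k-1}\big\}.$$
Let $\mathcal S$ be the boundary of the box $\prod_k[-M_k,M_k]$. If $\theta\in\mathcal S$, then $|\theta_k|=M_k$ for some $k$. At the start of the $k$-th subinterval all solutions with control $u_\theta$ lie in $\cK_{k-1}$, so at its end they are within $\e$ of each other. By Lemma \ref{basic}(1),
\begin{equation}\label{sync}
\|y(3\tau;y_0,u_\theta,0)-y(3\tau;0,u_\theta,0)\|\leq C\e,\qquad\forall\ \theta\in\mathcal S,\ y_0\in L^2(\Omega).
\end{equation}

\step2 The map $\theta\mapsto Py(3\tau;0,u_\theta,0)$ is continuous. It is odd, by (H3) and uniqueness, and its values lie in a space of dimension $N-1$. Radial projection is an odd homeomorphism from $\mathcal S$ onto the unit sphere of $\R^N$. By the Borsuk-Ulam theorem, the map vanishes at some $\theta\in\mathcal S$. This way of cancelling finitely many moments is familiar from the Hobby-Rice theorem \cite{Pi}.

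Since $u_\theta=0$ on $(2\tau,3\tau)$, the state $y(3\tau;0,u_\theta,0)$ lies in $\cK_0$. Its norm is therefore at most $\e$. Together with (\ref{sync}), this proves (\ref{red}).
\endpf

\subsection{Proof of Theorem \ref{th3}}

The local results of \cite{DLZ,FLTM} need smallness in strong norms, while Theorems \ref{th1} and \ref{th2} give smallness in $L^2(\Omega)$. We close this gap by a time iteration of Lebeau-Robbiano type; see \cite{LR,Mar}.

Let $\cA_*$ be the linearization of $\cA$ at zero, with Dirichlet boundary conditions. By (H4), it is elliptic with constant coefficients. Multiplication by an exponential and a linear change of variables turn $z_t+\cA_*z=0$ into the heat equation. The usual smoothing estimates thus give, for $0<t\leq2$ and $\nu=\frac n4+\frac12$,
\begin{equation}\label{heat}
\begin{array}{l}
\|e^{-t\cA_*}w-w\|\leq Ct^{1/2}|w|_{H_0^1(\Omega)},\\[2mm]
|e^{-t\cA_*}w|_{W^{1,\infty}(\Omega)}\leq C\min\big\{t^{-\nu}\|w\|,\ t^{-1/2}|w|_{L^\infty(\Omega)}\big\}.
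\end{array}
\end{equation}
By \cite[Theorem 3.1]{FZ}, for $0<\tau\leq1$ the equation $z_t+\cA_*z=u$ can be steered from any $w\in L^2(\Omega)$ to zero in time $\tau$, by a control that vanishes outside $\omega$ and satisfies
\begin{equation}\label{cost}
|u|_{L^\infty}\leq e^{C/\tau}\|w\|.
\end{equation}

\begin{lemma}\label{local}
Assume {\rm(H1)} and {\rm(H4)}. There are $C_1>0$ and $\kappa>1$ with the following property. If $0<\tau\leq1$, $0<\delta\leq e^{-C_1/\tau}$ and $\|y_0\|\leq\delta$, then some control with $|u|_{L^\infty}\leq1$ gives
$$\|y(\tau;y_0,u,0)\|\leq e^{C_1/\tau}\delta^\kappa.$$
\end{lemma}

\pf We first note that
$$A(s,\eta)\cdot\eta+f(s,\eta)s\geq c|\eta|^2-Cs^2,\qquad\forall\ (s,\eta)\in\R^{1+n}.$$
Near the origin this follows from (H4). Away from the origin, either $|\eta|$ is bounded below or $|\eta|\leq|s|$, and it follows from (\ref{mon}). So, with $u=0$, the energy estimate provides $t_1\in(0,\tau/2)$ such that $\|y(t_1)\|\leq C\delta$ and $|y(t_1)|_{H_0^1(\Omega)}\leq C\tau^{-1/2}\delta$.

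The condition on $q$ in (H4) means that $qp'>2$. Fix $\gamma\in(0,\frac1{2\nu})$ with $(1-\nu\gamma)qp'>2$. On $(t_1,\tau)$, let $u$ be the control in (\ref{cost}) that steers the linear equation from $z(t_1)=e^{-\delta^\gamma\cA_*}y(t_1)$ to $z(\tau)=0$. By (\ref{heat}) and Duhamel's formula,
$$\|z(t_1)-y(t_1)\|\leq C\tau^{-1/2}\delta^{1+\gamma/2},\qquad|u|_{L^\infty}+\sup_{[t_1,\tau]}|z|_{W^{1,\infty}(\Omega)}\leq e^{C/\tau}\delta^{1-\nu\gamma}.$$
The last quantity is at most $e^{(C-C_1/2)/\tau}$. For large $C_1$, therefore, $|u|_{L^\infty}\leq1$ and $(z,\nabla z)$ stays in the neighborhood where (H4) applies. Then $z_t+\cA z=\xi_0u+e$, with $|e(t)|_{V'}\leq e^{C/\tau}\delta^{(1-\nu\gamma)q}$.

Use the same control in (\ref{sys}) on $(t_1,\tau)$. Lemma \ref{basic}(1) gives
$$\|y(\tau)\|\leq C\tau^{-1/2}\delta^{1+\gamma/2}+e^{C/\tau}\delta^{(1-\nu\gamma)qp'/2}.$$
Both exponents of $\delta$ exceed $1$, and $C$ does not depend on $C_1$. Take $\kappa$ to be the smaller exponent, and enlarge $C_1$.
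\endpf

\noindent{\bf Proof of Theorem \ref{th3}. } We may assume $T\leq1$, by waiting first. Fix $\vartheta\in(1,\kappa)$, and put $\tau_j=\tau_0\vartheta^{-j}$ with $\sum_{j\geq0}\tau_j=T/2$. Choose $K\geq C_1$ with $K(\kappa-\vartheta)\geq C_1$, and set $\delta_j=e^{-K/\tau_j}$. Then
$$\delta_j\leq e^{-C_1/\tau_j}\qquad\mbox{and}\qquad e^{C_1/\tau_j}\delta_j^\kappa\leq\delta_{j+1}.$$
By Theorem \ref{th1} or Theorem \ref{th2}, one bounded control on $(0,T/2)$ gives $\|y(T/2)\|\leq\delta_0$ for all $y_0\in L^2(\Omega)$. We then apply Lemma \ref{local} on consecutive intervals of lengths $\tau_0,\tau_1,\dots$. This defines a control bounded by $1$ on $(T/2,T)$, for which
$$\|y(T/2+\tau_0+\dots+\tau_j)\|\leq\delta_{j+1}\to0.$$
Since $y\in C([0,T];L^2(\Omega))$, we get $y(T)=0$. The bound on the control does not depend on $y_0$.
\endpf

\begin{remark}\label{sharp}
{\rm For the $p$-Laplacian with $1<p<2$ and $v=0$, there is an obstruction of the kind found in \cite{DR}. Take a nonzero $\zeta\in C_0^\infty(\Omega\setminus{\rm supp}\,\xi_0)$ with $0\leq\zeta\leq1$, and put $k=2p/(2-p)$ and $X=\int_\Omega\zeta^ky^2dx$. Testing with $\zeta^ky$ gives
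$$X'+\int_\Omega\zeta^k|\nabla y|^pdx\leq C\int_\Omega\zeta^{k-p}|y|^pdx\leq CX^{p/2}.$$
Hence $X(T)+\int_Q\zeta^k|\nabla y|^pdxdt\leq C(1+\|y_0\|^2)$ for every control, and the states reachable from $y_0$ are not dense. If $y(T)=0$, testing with $\zeta^k$ gives $|\int_\Omega\zeta^ky_0dx|\leq C(1+\|y_0\|^2)^{1/p'}$. Since now $p'>2$, this fails for large constant $y_0$.}
\end{remark}

\end{document}
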